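# ON THE ITERATES OF A RECURSIVE NONPARAMETRIC ESTIMATE OF A MARKOV TRANSITION DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive kernel estimator of the transition density of a $d$-dimensional Markov process is iterated $k$ times to estimate the $k$-step density. The transition density is bounded and Lipschitz and satisfies Dobrushin's condition. The kernel is an even, Lipschitz, compactly supported density. The bandwidths $b_t$ decrease to zero, with $tb_t^d$ growing at least like a power of $t$. At every initial state where the invariant density is positive, the $L_1$-error tends to zero almost surely if and only if $t^kb_t^{(k+1)d}\to\infty$. The error tends to $2$ if this quantity tends to zero, and to an explicit intermediate constant if it has a finite positive limit. Thus an inconsistent estimator can have consistent iterates. On the torus, with a positive invariant density, the same condition characterizes convergence of the integrated square error, and the leading term of that error is identified at and beyond the threshold.

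**1. Introduction.** Let $\{x_t,\ t=0,1,\dots\}$ be a $d$-dimensional Markov process, not necessarily stationary, with transition density $q(y|x)$, $k$-step densities $q_k(y|x)$, and invariant density $\gamma$. Given an estimator $\hat q_t$ of $q$, the Chapman–Kolmogorov equation suggests estimating $q_k$ by the iterates

$$\hat q_{t,1}:=\hat q_t,\qquad \hat q_{t,k+1}(y|x):=\int \hat q_t(y|z)\,\hat q_{t,k}(z|x)\,dz .$$

These are the forecast densities obtained by simulating the fitted process. We measure their performance by the *Integrated Square Error* (ISE) and the *$L_1$-error*,

$$J_{t,k}(x):=\int[\hat q_{t,k}(y|x)-q_k(y|x)]^2dy,\qquad L_{t,k}(x):=\int|\hat q_{t,k}(y|x)-q_k(y|x)|\,dy .$$

Hernández-Lerma [8] studied the ISE of the recursive estimators of Wolverton and Wagner [14], with bandwidths $b_t$. He required $tb_t^d\to\infty$ for estimating $\gamma$ and $tb_t^{2d}\to\infty$ for estimating $q$, with additional summability conditions for almost sure (a.s.) convergence. Since $q=q_1$ and $\gamma=\lim_kq_k$, it is natural to ask what the fitted process gets right when only the first condition holds. We show, under the assumptions of Sections 2 and 3, that its $k$-step law is consistent in $L_1$ exactly when

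$$t\,b_t^{(1+1/k)d}\to\infty. \tag{1.1}$$

The two conditions of [8] are the cases $k=\infty$ and $k=1$ of this scale. For example, with the customary density bandwidth $b_t\sim t^{-1/(d+4)}$, the forecasts are consistent for $k>d/4$ and asymptotically singular to the true law for $k<d/4$. We also find the limit of the error on the threshold itself.

Estimation of the one-step density is well developed; see Lacour [9], Sart [12] and their references. For several steps, Chen [4] and Chen, Yang and Hafner [5] showed that multistage smoothers of a conditional mean have smaller asymptotic error than direct ones, at the same rate. Aït-Sahalia, Fan and Jiang [1] used the Chapman–Kolmogorov equation with two steps to test the Markov property. The closest statistical work known to us is that of Löffler and Picard [10]. They obtain almost $d$-dimensional rates for a spectrally thresholded estimator, and remark on its powers, assuming that the singular values of $q$ decay exponentially. Here there is no thresholding and no such assumption. We know of no earlier necessary and sufficient condition for $k\ge2$, nor of a description of the critical case. The model for such equivalences is Devroye's theorem [6] on density estimation.

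Condition (1.1) has a counterpart in the diameter of a random graph (Bollobás [2]) and in the cutoff of random Markov chains (Lubetzky and Sly [11]; Bordenave, Caputo and Salez [3]). We borrow from that subject the method of classifying overlapping paths, as in [2] and Spencer [13]. In our setting the edges are the transitions of one trajectory, so they are dependent, may share endpoints, and carry different bandwidths.

Section 2 contains the assumptions on the process. The main results are stated in Section 3 and proved in Section 4.

NOTATION. The state space $X$ is either $\mathbf R^d$ or the torus $\mathbf T^d=\mathbf R^d/\mathbf Z^d$. We write $|S|$ for the Lebesgue measure of a set $S\subset X$, and $\mathrm E_x$ for expectation when $x_0=x$. Constants $C,c>0$ may change from line to line, and never depend on $t$, $x$ or $y$. We put $0/0=0$.

**2. Preliminaries.** The following hypotheses are essentially those of [8].

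ASSUMPTION 2.1. (a) The density of $x_0$ and the transition density $q$ are bounded by a constant $\bar q$.

(b) For some $0<\alpha<1$ and all $x,x'$, we have $\int|q(y|x)-q(y|x')|\,dy\le2\alpha$.

(c) The function $q$ is Lipschitz on $X\times X$.

By (b) there is a unique invariant density $\gamma$. Let $f(x,y):=\gamma(x)q(y|x)$, and let $\gamma_n$ be the density of $x_n$.

LEMMA 2.2. (a) *The functions $\gamma$ and $f$ are bounded and Lipschitz, and $|q_n(y|x)-\gamma(y)|+|\gamma_n(y)-\gamma(y)|\le C\alpha^n$.*

(b) *The joint density of the process at $j$ distinct times is at most $\bar q^{\,j}$. If $n_1<\dots<n_j$ differ by at least $2$, the joint density of the pairs $(x_{n_i},x_{n_i+1})$ differs from the product of $j$ copies of $f$ by at most $C_j(\alpha^{n_1}+\sum_i\alpha^{n_{i+1}-n_i})$.*

(c) *If $j$ successive blocks of the process are separated by time gaps of at least $\ell$, their joint law is within $Cj\alpha^\ell$, in variation, of the product of their laws.*

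(d) *The process started in the open set $\{\gamma>0\}$ stays there a.s.*

Proof. The transition operator contracts the $L_1$-norm of a function with zero integral by the factor $\alpha$, and one further step turns an $L_1$-bound into a uniform one. Together with $\gamma(y)=\int q(y|x)\gamma(x)dx$ and the Markov property, this gives (a)–(c). By continuity, $\gamma(x)>0$ and $q(y|x)>0$ imply $\gamma(y)>0$, which gives (d). ∎

**3. Recursive estimation.** Let $u$ be an even Lipschitz probability density supported in the unit ball of $\mathbf R^d$, and put $u_n(x):=b_n^{-d}u(x/b_n)$, periodized if $X=\mathbf T^d$. The Wolverton–Wagner estimates are

$$\hat\gamma_t(x):=t^{-1}\sum_{n<t}u_n(x_n-x),\qquad \hat f_t(x,y):=t^{-1}\sum_{n<t}u_n(x_n-x)\,u_n(x_{n+1}-y),$$

and $\hat q_t(y|x):=\hat f_t(x,y)/\hat\gamma_t(x)$. Consider the conditions

(B1) $b_0\le 1/4$, and $b_t>0$ is nonincreasing with limit $0$;

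(B2⁺) $tb_t^d\ge t^\eta$ for some $\eta>0$ and all large $t$;

(B2$_k$) $t^kb_t^{(k+1)d}\to\infty$.

Each (B2$_k$) implies (B2⁺). We fix $k\ge1$ and write

$$\kappa_t:=\frac1{t^kb_t^{(k+1)d}},\qquad \beta_t:=t^{-1}\sum_{n<t}b_n,\qquad \varepsilon_t:=\beta_t+\Big(\frac{\log t}{tb_t^d}\Big)^{1/2}.$$

The kernel and the bandwidths enter our limits through one random variable. For $s\ge1$ let $u^s(v):=s^{-d}u(v/s)$. Given $s_1,\dots,s_k\ge1$, define densities on $\mathbf R^d$ by

$$\varphi_0:=u^{s_1},\qquad \varphi_i:=u^{s_i}*u^{s_{i+1}}\quad(0<i<k),\qquad \varphi_k:=u^{s_k}.$$

Draw independent $V_i$ with densities $\varphi_i$ and form the product $\prod_{i=0}^k\varphi_i(V_i)$, which is at most $\|u\|_\infty^{k+1}$. We call this product

- $\xi_t$, if $s_i=b_{n_i}/b_t$ with $n_1,\dots,n_k$ independent and uniform on $\{0,\dots,t-1\}$;
- $\xi^{(\theta)}$, if $s_i=U_i^{-\theta}$ with $U_1,\dots,U_k$ independent and uniform on $(0,1)$.

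In both cases

$$\mathrm E\,\xi^{m-1}=\mathrm E\prod_{i=0}^k\int\varphi_i^m,\qquad m\ge1. \tag{3.1}$$

Hence, by dominated convergence, $b_t\sim ct^{-\theta}$ implies that $\xi_t\to\xi^{(\theta)}$ in moments and in law.

Now let $\gamma(x)>0$ and $\lambda>0$, and let $\xi\ge0$ be bounded and independent of the process. Put $\zeta:=\lambda\xi\prod_{i=0}^{k-1}\gamma(x_i)^{-1}$. Let $Z(y)$ be the infinitely divisible random variable with Laplace transform

$$\mathrm Ee^{-\tau Z(y)}=\exp\Big\{-q_k(y|x)\,\mathrm E_x\Big[\frac{1-e^{-\tau\zeta}}{\zeta}\,\Big|\,x_k=y\Big]\Big\}, \tag{3.2}$$

where the fraction equals $\tau$ at $\zeta=0$. Its mean is $q_k(y|x)$.

THEOREM 3.1. *Suppose that Assumption 2.1, (B1) and (B2⁺) hold, with $X=\mathbf R^d$ or $\mathbf T^d$, and let $\gamma(x)>0$.*

(a) *If (B2$_k$) holds, then $L_{t,k}(x)\to0$ a.s. If it fails, then neither $L_{t,k}(x)$ nor $J_{t,k}(x)$ tends to zero in probability.*

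(b) *If $\kappa_t\to\lambda\in(0,\infty)$, then*

$$L_{t,k}(x)\to\int\mathrm E\,|Z(y)-q_k(y|x)|\,dy\in(0,2)\quad a.s.,$$

*where $Z$ is given by (3.2) with $\xi=\xi^{(\theta)}$ and $\theta=k/((k+1)d)$.*

(c) *If $\kappa_t\to\infty$, then $L_{t,k}(x)\to2$ a.s.*

In the ISE, the process enters through the function

$$\Phi_k(x):=\mathrm E_x\prod_{i=0}^{k-1}\frac1{\gamma(x_i)}.$$

THEOREM 3.2. *Suppose that Assumption 2.1, (B1) and (B2⁺) hold, with $X=\mathbf T^d$ and $\gamma>0$ everywhere.*

(a) *Almost surely, $\sup_x|J_{t,k}(x)-\kappa_t\Phi_k(x)\,\mathrm E\xi_t|=o(1+\kappa_t)$.*

(b) *Uniformly in $x$,*

$$[\mathrm EJ_{t,k}(x)]^{1/2}=\kappa_t^{1/2}\big\{[\Phi_k(x)\,\mathrm E\xi_t]^{1/2}+o(1)\big\}+O(\varepsilon_t).$$

(c) *If (B2$_k$) holds, then $\sup_x\mathrm EJ_{t,k}(x)\to0$, and $\sup_{m\ge k}\sup_xJ_{t,m}(x)\to0$ a.s.*

(d) *In the situation of Theorem 3.1 (b), $J_{t,k}(x)\to\lambda\Phi_k(x)\,\mathrm E\xi^{(\theta)}$ a.s., and $\hat q_{t,k}(y|x)\to Z(y)$ in law for every $y$.*

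Remark. On the torus, (B2$_k$) is therefore necessary and sufficient for the ISE to tend to zero in probability, in mean, or a.s. No summability condition is needed, even for $k=1$. If $b_t\sim ct^{-\theta}$ with

$$\max\Big\{\frac{k-1}{kd},\ \frac{k}{(k+1)d+2}\Big\}<\theta<\frac1d,$$

then $\varepsilon_t^2=o(\kappa_t)$, so that $\mathrm EJ_{t,k}(x)\sim\kappa_t\Phi_k(x)\,\mathrm E\xi^{(\theta)}$. This range extends to both sides of the threshold. On $\mathbf R^d$ we claim only the necessity of (B2$_k$) for the ISE. There $\Phi_k$ may be infinite: for independent observations it equals $\gamma(x)^{-1}|\{\gamma>0\}|^{k-1}$.

Finally, we ask whether the fitted process inherits Assumption 2.1 (b). For a transition density $p$, let $\alpha(p):=\frac12\sup_{x,x'}\int|p(y|x)-p(y|x')|\,dy$ be its Dobrushin coefficient.

THEOREM 3.3. *Under the assumptions of Theorem 3.2, $\alpha(\hat q_{t,k})\to\alpha(q_k)$ a.s. if $\kappa_t\to0$, whereas $\alpha(\hat q_{t,k})\to1$ a.s. if $\kappa_t\to\infty$.*

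Thus, for $b_t\sim ct^{-\theta}$ with $0<\theta<1/d$, the fitted process shows asymptotically no contraction in fewer than $d\theta/(1-d\theta)$ steps, even when the data are independent.

**4. Proofs.** Throughout, $t$ is large and

$$N:=b_t^{-d},\qquad D:=tb_t^d,\qquad \kappa:=\kappa_t .$$

Thus $t=DN$, $\kappa=ND^{-k}\le t$, and $D\ge t^\eta$. We first record a standard uniform bound.

LEMMA 4.1. *Let $F_0,\dots,F_t\ge0$ be functions on $X$, possibly depending on $t$, with $\|F_n\|_\infty\le CN$, $\|F_n\|_1\le C$, and Lipschitz constants at most $t^C$. For every compact set $K$ and every $A>0$ there is $C'$ such that, with probability at least $1-t^{-A}$,*

$$\sup_{z\in K}\Big|t^{-1}\sum_{n\le t}\big[F_n(x_n-z)-\mathrm EF_n(x_n-z)\big]\Big|\le C'(D^{-1}\log t)^{1/2}.$$

*In particular, $\sup_K|\hat\gamma_t-\gamma|\le C\varepsilon_t$ with the same probability.*

Proof. Fix $z$, say $z=0$. The Doob martingale of the sum has increments $H_n(x_n)-\mathrm E[H_n(x_n)\,|\,x_0,\dots,x_{n-1}]$, where

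$$H_n(v):=F_n(v)+\sum_{m>n}\int[q_{m-n}(y|v)-\gamma(y)]F_m(y)\,dy .$$

The last sum is bounded by Lemma 2.2 (a). Hence the increments and their conditional variances are at most $CN$.

By Freedman's inequality [7], a centered martingale with increments bounded by $R$ and total conditional variance at most $V$ exceeds $a$ in absolute value with probability at most $2\exp\{-a^2/(2V+2Ra)\}$. Take $a=C'(tN\log t)^{1/2}$ and sum over a net in $K$ of polynomial size. For the last assertion, note that $|\mathrm E\hat\gamma_t-\gamma|\le C(\beta_t+1/t)$. ∎

*Expansion in paths.* A *cutoff* is a Lipschitz function $0\le\chi\le1$ with compact support $K\subset\{\gamma>0\}$. Constants may depend on it. Put $w:=\chi/\gamma$, which is bounded and Lipschitz. With $z_0=x$, $z_k=y$ and $dz=dz_1\cdots dz_{k-1}$, define

$$g(y):=\chi(y)\int\prod_{i=1}^kw(z_{i-1})\hat f_t(z_{i-1},z_i)\,dz,\qquad \Psi_m(y):=\chi(y)^m\int\prod_{i=1}^kw(z_{i-1})^mf(z_{i-1},z_i)\,dz,$$

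and let $h:=\Psi_1$. Then $0\le h\le q_k(\cdot|x)$.

Expanding each $\hat f_t$ gives $g=\sum_\pi W_\pi$, where the sum runs over the *paths* $\pi=(n_1,\dots,n_k)\in\{0,\dots,t-1\}^k$. Since $u$ is even,

$$0\le W_\pi(y)\le Ct^{-k}\,u_{n_1}(x_{n_1}-x)\prod_{i=1}^{k-1}(u_{n_i}*u_{n_{i+1}})(x_{n_{i+1}}-x_{n_i+1})\;u_{n_k}(x_{n_k+1}-y). \tag{4.1}$$

Moreover, $W_\pi(y)=0$ unless all the points in (4.1) lie in the closed $1$-neighborhood $K'$ of $K$. We call the $k+1$ kernel factors in (4.1) *links*. Each link is a probability density, bounded by $CN$, evaluated at the difference of two points. In particular, $W_\pi\le C\kappa$.

Consider a family of $p$ paths. Either all of them end at one fixed point $y$, in which case we put $G=0$, or each ends at one of $G$ variables $y_1,\dots,y_G$, all of which are used and will be integrated out. Suppose that the paths contain $e$ distinct times, which form $r$ maximal runs of consecutive integers.

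The *link graph* has the following nodes:

- the $e+r$ integers of the form $n$ or $n+1$, where $n$ is a time in the family;
- the $G$ terminal variables;
- a root $o$, which stands for $x$ and also, when $G=0$, for $y$.

Its edges are the $p(k+1)$ links, loops and multiple edges being allowed.

Let $\Gamma$ be the directed multigraph whose vertices are the $v$ connected components of the link graph, with one edge $[n]\to[n+1]$ for each of the $e$ times. Every path is a directed walk of length $k$ in $\Gamma$, from $[o]$ to the component of its terminal point. Hence $\Gamma$ is connected, and its cycle rank is $\rho:=e-v+1$. We shall use the following fact.

(∗) If both ends of a directed walk lie in a connected subgraph, and the walk uses an edge outside that subgraph, then adding the walk increases the cycle rank.

Indeed, after contraction of the subgraph, the walk becomes a nontrivial closed directed walk, and so contains a cycle.

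LEMMA 4.2. *For a family of $p$ paths,*

$$\mathrm E\int\prod_\pi W_\pi\;dy_1\cdots dy_G\le C\kappa^pN^{-r-G-\rho}.$$

*The same holds if the paths are evaluated on several independent copies of the process, provided that times on different copies are regarded as distinct and nonconsecutive.*

Proof. By Lemma 2.2 (b), we may replace the expectation by a constant times the Lebesgue integral over $(K')^{e+r}$. A spanning forest of the link graph has $(e+r+G+1)-v=r+G+\rho$ links. Bound every other link by $CN$, and integrate the forest from its leaves inward. Each of its links contributes at most $1$, and each tree not containing $o$ contributes a further factor $|K'|$. Since $t^{-pk}N^{p(k+1)}=\kappa^p$, the bound follows. ∎

LEMMA 4.3. *For each $p\ge1$, uniformly in $x$ and $y$,*

$$\mathrm Eg(y)^p=\sum_{\mathcal P}\prod_{I\in\mathcal P}c_{\#I}(y)+O\big((1+\kappa)^{p-1}/D\big), \tag{4.2}$$

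*where $\mathcal P$ runs over the partitions of $\{1,\dots,p\}$, and the $c_m$ are functions satisfying*

$$c_m(y)=\kappa^{m-1}\big[\Psi_m(y)\,\mathrm E\xi_t^{m-1}+O(\beta_t)\big]. \tag{4.3}$$

Proof. Define $c_m(y):=\sum_\pi\mathrm E^\circ W_\pi(y)^m$, where $\mathrm E^\circ$ means that the $k$ pairs $(x_{n_i},x_{n_i+1})$ are replaced by independent pairs with density $f$.

Expand $g(y)^p$ as a sum over ordered families of $p$ paths, so that $G=0$. Call a path *new* if it contains a time absent from the preceding paths, and let $j\ge1$ be the number of new paths. Then $r\le e\le kj$. All the walks are closed at $[o]$, so (∗) gives $\rho\ge j$.

Classify the families by recording which entries are equal and which are consecutive. There are boundedly many classes, and each class contains at most $t^r$ families. By Lemma 4.2, a class contributes at most

$$C\kappa^pD^rN^{-\rho}=C\kappa^{p-j}D^{r-kj}N^{j-\rho}. \tag{4.4}$$

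If $r<kj$, this is at most $C(1+\kappa)^{p-1}/D$.

Suppose that $r=kj$. Then the new paths consist of $kj$ distinct times, no two of them consecutive. With their links alone, $\Gamma$ would consist of $j$ directed cycles of length $k$ meeting only at $[o]$. If the links of the remaining paths merge two components, then $j<p$ and $\rho>j$. In that case (4.4) is at most $C\kappa^{p-j}/N=C\kappa^{p-j-1}D^{-k}$, which is again within the error term. Otherwise, every remaining path is a closed walk of length $k$ from $[o]$ in this union of cycles, and hence repeats one of the new paths.

The families that are left are described by a partition $\mathcal P$ with $j$ blocks, together with $kj$ times differing pairwise by at least $2$. Since $W_\pi^m\le(C\kappa)^{m-1}W_\pi$, the Lebesgue integral of $\prod W_\pi$ over the $2kj$ sample points is at most $C\kappa^{p-j}t^{-kj}$. Replace their joint density by the product of copies of $f$. By Lemma 2.2 (b), the total error, summed over the times, is at most $C\kappa^{p-j}/t$. Removing the restriction on the times adds $O(t^{kj-1})$ terms, and so causes an error of the same order. The resulting sum is $\prod_Ic_{\#I}(y)$. This proves (4.2).

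For (4.3), denote the independent pairs by $(X_i,Y_i)$ and substitute

$$X_1=x+b_tv_0,\qquad Y_i=z_i,\quad X_{i+1}=z_i+b_tv_i\quad(0<i<k),\qquad Y_k=y+b_tv_k .$$

Let $s_i=b_{n_i}/b_t$ and $b=\max_ib_{n_i}$. As $w$ is Lipschitz,

$$W_\pi(y)=\kappa\prod_{i=0}^k\varphi_i(v_i)\Big[\chi(y)\prod_{i=1}^kw(z_{i-1})+O(b)\Big].$$

Where $W_\pi(y)\neq0$, we also have $f(X_i,Y_i)=f(z_{i-1},z_i)+O(b)$ and $z_i\in K'$. The Jacobian is $b_t^{(k+1)d}=\kappa^{-1}t^{-k}$. Therefore

$$\mathrm E^\circ W_\pi(y)^m=t^{-k}\kappa^{m-1}\Big(\prod_{i=0}^k\int\varphi_i^m\Big)\,[\Psi_m(y)+O(b)].$$

Sum over $\pi$, using (3.1) and $b\le\sum_ib_{n_i}$. ∎

LEMMA 4.4. *Let $m\ge1$, let $\psi$ be a deterministic function with $|\psi|\le1$, and put $Y:=\int\psi g^m\,dy$. For every even $G$, uniformly in $x$ and $\psi$,*

$$\mathrm E(Y-\mathrm EY)^G\le C(\log t)^C(1+\kappa)^{(m-1)G}D^{-G/2}.$$

Proof. Write $Y=\sum_\sigma Y_\sigma$, where $\sigma$ runs over *groups* of $m$ paths with a common terminal variable. The moment in question is the sum of $\mathrm E\prod_{i=1}^G(Y_{\sigma_i}-\mathrm EY_{\sigma_i})$ over $\sigma_1,\dots,\sigma_G$. Let $p=mG$ and $\ell=\lceil C_0\log t\rceil$. Call two groups *close* if they contain times at distance at most $\ell$.

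Suppose that some group is close to no other. Since $|Y_\sigma|\le t^C$, Lemma 2.2 (c) bounds the corresponding term by $t^C\alpha^\ell$. There are at most $t^{pk}$ terms, so for large $C_0$ their total is at most $t^{-G}$.

In each remaining term, the groups can be ordered so that at least $G/2$ of them are close to an earlier group. In each such group, list first a path that is responsible for the closeness. Now read all $pk$ entries in order, and call an entry *free* if it is at distance more than $\ell$ from all earlier entries. Let $r'$ be the number of free entries. Let $j\le(m-1)G$ be the number of paths that contain a free entry and are not first in their group. At least $G/2$ of the first paths contain an entry that is not free, so

$$r'\le kG-G/2+kj. \tag{4.5}$$

Multiply out the product, writing each factor $\mathrm EY_{\sigma_i}$ as an expectation over its own independent copy of the process. Lemma 4.2 applies to each of the $2^G$ resulting terms. Free entries belong to different runs, because $\ell\ge pk$; hence $r\ge r'$. A path that is not first in its group joins two vertices of $\Gamma$ already visited, and a free entry is an edge not used before; hence $\rho\ge j$ by (∗).

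For a given ordering and given positions of the free entries, there are at most $t^{r'}(C\ell)^{pk}$ families. By Lemma 4.2 and (4.5), their total contribution is at most

$$C\ell^{pk}\kappa^{mG}D^{r'}N^{-G-j}\le C\ell^{pk}\kappa^{(m-1)G-j}D^{-G/2}.$$

The number of orderings and of choices of positions is bounded. ∎

Since $D\ge t^\eta$ and $G$ is arbitrary, Markov's inequality gives

$$\mathrm P\{|Y-\mathrm EY|>t^{-\eta/4}(1+\kappa)^{m-1}\}=O(t^{-A})\quad\text{for every }A. \tag{4.6}$$

By the Borel–Cantelli lemma and Lemma 4.3, for each $p\ge1$ and each bounded $\psi$, a.s.,

$$\int\psi g^p\,dy=\int\psi\sum_{\mathcal P}\prod_{I\in\mathcal P}\big(\kappa^{\#I-1}\,\Psi_{\#I}\,\mathrm E\xi_t^{\#I-1}\big)\,dy+o\big((1+\kappa)^{p-1}\big). \tag{4.7}$$

In particular, a.s.,

$$\int g\to\int h,\qquad \int(g-h)^2=\kappa\,\mathrm E\xi_t\int\Psi_2+o(1+\kappa). \tag{4.8}$$

Proof of Theorem 3.1. Put

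$$\delta:=1-\int h=\|q_k(\cdot|x)-h\|_1=1-\mathrm E_x\prod_{i=0}^k\chi(x_i).$$

By Lemma 2.2 (d), there is a sequence of cutoffs along which $\delta\to0$. For each cutoff, Lemma 4.1 shows that a.s. $\hat q_{t,k}(\cdot|x)\ge(1-o(1))g$. Since $\int\hat q_{t,k}(y|x)dy\le1$ and $\int g\to1-\delta$, it follows that $\limsup\|\hat q_{t,k}(\cdot|x)-g\|_1\le\delta$. Hence

$$\limsup_t\big|L_{t,k}(x)-\|g-h\|_1\big|\le2\delta\quad\text{a.s.} \tag{4.9}$$

If $\kappa_t\to0$, then $\|g-h\|_1\le|K|^{1/2}\|g-h\|_2\to0$ by (4.8). Letting $\delta\to0$ gives the first assertion of (a). We prove the second assertion after (b) and (c).

(b) We prove slightly more. Suppose that, along a deterministic subsequence, $\kappa_t\to\lambda\in(0,\infty)$ and $\xi_t\to\xi$ in law. We claim that, along this subsequence,

$$L_{t,k}(x)\to\int\mathrm E|Z(y)-q_k(y|x)|\,dy\quad\text{a.s.} \tag{4.10}$$

Let $T:=\prod_{i=0}^k\chi(x_i)$. Define $Z_\chi(y)$ by (3.2) with $e^{-\tau T\zeta}$ in place of $e^{-\tau\zeta}$, the fraction now being $\tau T$ at $\zeta=0$. The $m$-th cumulant of $Z_\chi(y)$ is

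$$q_k(y|x)\,\mathrm E_x[T^m\zeta^{m-1}\,|\,x_k=y]=\lambda^{m-1}\Psi_m(y)\,\mathrm E\xi^{m-1}.$$

So (4.7) implies that a.s. $\int_Kh^ig^p\to\int_Kh^i\,\mathrm EZ_\chi^p$ for all integers $i,p\ge0$. The jumps $T\zeta$ of $Z_\chi$ are bounded, so $Z_\chi(y)$ has exponential moments, uniformly in $y$. By the method of moments, the image of Lebesgue measure on $K$ under $(h,g)$ converges weakly a.s., with bounded second moments. Therefore

$$\|g-h\|_1\to\int\mathrm E|Z_\chi(y)-h(y)|\,dy\quad\text{a.s.}$$

We can construct $Z(y)$ and $Z_\chi(y)$ from one Poisson process of marks $(\zeta,T)$, with jumps $\zeta$ and $T\zeta$ respectively, and with drifts coming from the event $\zeta=0$. Then $Z_\chi\le Z$ and $\int\mathrm E(Z-Z_\chi)\,dy=\delta$. Thus the last limit is within $2\delta$ of the right side of (4.10). By (4.9), letting $\delta\to0$ proves the claim.

If $\mathrm E\xi>0$, then $Z(y)$ is nondegenerate wherever $q_k(y|x)>0$, so the limit in (4.10) is positive. It equals $2-2\int\mathrm E\min\{Z(y),q_k(y|x)\}dy$, so it is less than $2$. Finally, if $\kappa_t\to\lambda$ along all $t$, then $b_t\sim ct^{-\theta}$ with $\theta=k/((k+1)d)$, and $\xi=\xi^{(\theta)}$. This proves (b).

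(c) Fix an integer $M\ge2$ and put $t':=\lfloor t/M\rfloor$. Let $g'$ be the sum of the $W_\pi$ over the paths whose times are all at least $t'$. Almost surely, for large $t$, both $w\hat\gamma_t$ and $w\hat\gamma_{t'}$ are at most $2$. Since $\int\hat f_t(z,z')dz'=\hat\gamma_t(z)$, integrating the steps one after another gives

$$\int(g-g')\le k2^k/M .$$

Apply Lemma 4.1 with $F_n(v)=b_{t'}^{-d}(3-|v|/b_{t'})_+$. It shows that, a.s. for large $t$, every ball of radius $2b_{t'}$ centered in $K'$ contains at most $Ctb_{t'}^d$ of the points $x_0,\dots,x_t$. By (4.1), at most $(Ctb_{t'}^d)^k$ paths then contribute to $g'$, and each is supported in a ball of radius $b_{t'}$. So the set $S_t:=\{g'>0\}$ satisfies

$$|S_t|\le CM^k/\kappa_{t'},\qquad \int_{S_t}\hat q_{t,k}(y|x)\,dy\ge1-\delta-k2^k/M-o(1). \tag{4.11}$$

Also $L_{t,k}(x)\ge2\int_{S_t}\hat q_{t,k}(y|x)dy-2\bar q|S_t|$, because $\hat q_{t,k}(\cdot|x)$ has mass at most $1$. Hence, along any sequence of $t$ with $\kappa_{t'}\to\infty$,

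$$\liminf L_{t,k}(x)\ge2(1-\delta-k2^k/M)\quad\text{a.s.} \tag{4.12}$$

Letting $M\to\infty$ and $\delta\to0$ proves (c).

It remains to finish (a). Suppose that $\kappa_t$ does not tend to zero. If $\kappa_t$ is unbounded, choose $t'$ with $\kappa_{t'}\to\infty$ and put $t=Mt'$. For large $M$ and small $\delta$, (4.12) shows that $L_{t,k}(x)$ does not tend to zero in probability.

If $\kappa_t$ is bounded, choose a sequence of $t$ with $\kappa_t\ge c$. Along it, $\kappa_{2t}\ge2^{-k}c$ and

$$(b_t/b_{2t})^{(k+1)d}=2^k\kappa_{2t}/\kappa_t\le C .$$

In the definition of $\xi_{2t}$, all the $n_i$ are at least $t$ with probability $2^{-k}$. On that event the $\varphi_i$ are supported in a fixed ball, so $\int\varphi_i^2\ge c$. By (3.1), $\mathrm E\xi_{2t}$ is bounded away from zero. Along a further subsequence, $\kappa_{2t}\to\lambda>0$ and $\xi_{2t}\to\xi$ in law, with $\mathrm E\xi>0$. By (4.10), $L_{2t,k}(x)$ has a positive limit a.s. along it.

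Lastly, for every compact set $S$,

$$L_{t,k}(x)\le2\int(q_k-\hat q_{t,k})_+\,dy\le2\,[\,|S|\,J_{t,k}(x)]^{1/2}+2\int_{S^c}q_k(y|x)\,dy .$$

So convergence of $J_{t,k}(x)$ to zero in probability would imply that of $L_{t,k}(x)$. ∎

Proof of Theorem 3.2. Take $\chi\equiv1$. Then $h=q_k(\cdot|x)$ and $\int\Psi_2=\Phi_k(x)$. By Lemma 4.1, outside an event of probability $O(t^{-A})$,

$$|\hat q_{t,k}(y|x)-g(y)|\le C\varepsilon_t\,g(y)\quad\text{for all }x,y. \tag{4.13}$$

Consequently, outside the same event,

$$\big|J_{t,k}(x)^{1/2}-\|g-h\|_2\big|\le C\varepsilon_t\|g\|_2 . \tag{4.14}$$

(a) The functions $g$ and $h$ are bounded by $t^C$, and are Lipschitz in $x$ with constants at most $t^C$. Applying (4.6) on a net of polynomial size shows that (4.8) holds a.s. uniformly in $x$. In particular, $\|g\|_2^2\le C(1+\kappa)$ for large $t$. Now use (4.14) and $\varepsilon_t\to0$.

(b) Lemma 4.3 gives $\mathrm Eg=h+O(\beta_t+1/D)$ and $\operatorname{Var}g=c_2+O((1+\kappa)/D)$. Hence

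$$\mathrm E\|g-h\|_2^2=\kappa\,[\Phi_k(x)\,\mathrm E\xi_t+o(1)]+O(\varepsilon_t^2).$$

On the exceptional event, all the quantities in (4.14) are at most $t^C$, so this event is negligible when $A$ is large. By Minkowski's inequality, $[\mathrm EJ_{t,k}(x)]^{1/2}$ and $[\mathrm E\|g-h\|_2^2]^{1/2}$ differ by $O(\varepsilon_t(1+\kappa)^{1/2})$. This proves (b).

(c) The first assertion follows from (b). For the second, put $\Delta_m:=\sup_xJ_{t,m}(x)^{1/2}$. Since (B2$_k$) implies (B2$_m$) for $m\ge k$, part (a) gives $\Delta_m\to0$ a.s. for $k\le m<2k$.

Let $Q$ and $\hat Q$ be the operators with kernels $q$ and $\hat q_t$. Almost surely, $\hat Q$ is a Markov operator for large $t$. For $m=ik+m'$ with $k\le m'<2k$,

$$\hat Q^m-Q^m=\hat Q^{ik}(\hat Q^{m'}-Q^{m'})+\sum_{l<i}\hat Q^{lk}(\hat Q^k-Q^k)\,Q^{m-(l+1)k}.$$

The rows of $\hat Q^k-Q^k$ have zero integral and $L_1$-norm at most $\Delta_k$. By Lemma 2.2 (a), the $l$-th term of the sum therefore has a kernel bounded by $C\alpha^{m-(l+1)k}\Delta_k$. Thus $\Delta_m\le\Delta_{m'}+C\Delta_k$, with $C$ independent of $m$.

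(d) The first assertion follows from (a). By Lemma 4.3, the moments of $g(y)$ converge to those of $Z(y)$. They determine its law, since $\zeta$ is now bounded. The second assertion follows from (4.13). ∎

Proof of Theorem 3.3. If $\kappa_t\to0$, use $|\alpha(\hat q_{t,k})-\alpha(q_k)|\le\sup_xL_{t,k}(x)$ and Theorem 3.2 (c).

Let $\kappa_t\to\infty$. Fix $x$, and take the sets $S_t$ of (4.11) with $\chi\equiv1$, so that $\delta=0$. By Lemma 4.1, a.s. for large $t$ and all $y$,

$$\int\hat q_t(y|z)\,dz\le Ct^{-1}\sum_{n<t}u_n(x_{n+1}-y)\le C .$$

Therefore $\int\!\int_{S_t}\hat q_{t,k}(y|x')\,dy\,dx'\le C^k|S_t|\to0$. So there are states $x'$, depending on $t$, from which $\hat q_{t,k}$ gives mass $o(1)$ to $S_t$. From $x$ it gives mass at least $1-k2^k/M-o(1)$ to $S_t$. Hence $\liminf\alpha(\hat q_{t,k})\ge1-k2^k/M$ a.s., and $M$ is arbitrary. ∎
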